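\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\newcommand{\tr}{{\rm tr}}
\newcommand{\cond}{{\rm cond}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\title{Newton's Rate without the Hessian: Optimal Preconditioner Fitting from Indefinite Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This report determines how many noisy Hessian-vector products are needed to remove ill-conditioning from a stochastic quadratic problem whose samples need not be convex. Let $H\succ0$ be the mean of $m$ arbitrary symmetric $n\times n$ matrices, and let $K$ be their statistical condition number, which governs stochastic gradient descent (SGD) under the exact Newton preconditioner. We show that $\Ot(n+m+\sqrt{mK})$ products with individual samples suffice to solve $Hx=b$, where the usual condition number enters only through logarithms. The bound is optimal up to logarithms for $2\le K\le mn^{1/10}$. For objectives defined by an expectation, SGD attains Newton's rate after $\Ot(n+K)$ products. No method that estimates the Hessian can do this: with $K=\Oh(m)$, writing down any constant factor approximation of $H$ takes $\Omega(mn)$ products. Our method follows the principle of preconditioned SGD (PSGD) that the second moment of the noise should be fitted and used as damping. It fits this moment from two sides, one indexed by parameters and the other by samples, and cancels the part that cannot be fitted by reweighting the samples.
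\end{abstract}

\begin{IEEEkeywords}
Stochastic optimization, Hessian-vector product, preconditioner fitting, sum-of-nonconvex optimization, query complexity.
\end{IEEEkeywords}

\section{Introduction}

We study the cost of preconditioning an objective $f(\theta)=E_z[f_z(\theta)]$, $\theta\in\mathbb{R}^n$, whose curvature is visible only through products $h=H_zv$ with the Hessians of single samples. The mean Hessian $H=E_z[H_z]$ is positive definite, as it is near a nondegenerate minimum or after regularization. The samples $H_z$ may be indefinite, as they are in neural network training and in shift-and-invert eigensolvers \cite{Garber}. A preconditioner $P\succ0$ acts on stochastic gradients $g_t$ through
\begin{equation}\label{sgd}
\theta_{t+1}=\theta_t-\mu Pg_t .
\end{equation}
The PSGD method of Li \cite{Li18,Li24} chooses $P$ to minimize the mean of
\begin{equation}\label{crit}
c(P;v,h)=h^TPh+v^TP^{-1}v
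\end{equation}
over probes $v\sim\mathcal{N}(0,I)$. The minimizer is $P=(H^2+E[\epsilon\epsilon^T])^{-1/2}$, where $\epsilon=h-Hv$. Unlike a quasi-Newton update, this rule ignores the signs of the samples, and it keeps the noise as a damping term instead of averaging it away. The analysis in \cite{Li24} concerns how fast this target is reached, mostly in the absence of noise. It leaves open what such damping can achieve. How many noisy products does it take to make (\ref{sgd}) as fast as it would be with $P=H^{-1}$?

The benchmark is the statistical condition number \cite{Jain}, the least $K$ with
\begin{equation}\label{K}
E_z[H_zH^{-1}H_z]\preceq KH .
\end{equation}
It is at least $1$ and is invariant under linear changes of coordinates. Given $H^{-1}$ for free, SGD on a quadratic halves its error every $\Oh(K)$ samples until it meets the statistical limit. Without this gift, the known options for a mean of $m$ samples are as follows. Here $\kappa$ bounds the ratio of the largest sample norm to $\lambda_{\min}(H)$.
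\begin{enumerate}
\item Variance reduced methods for sums of nonconvex functions \cite{SS,Garber,AZ} need $\Ot(m+m^{3/4}\sqrt\kappa)$ products. Accelerated SGD for least squares \cite{Jain} also keeps a power of the condition number.
\item Conjugate gradients are free of $\kappa$, but may need $mn$ products.
\item Subsampled Newton methods and Hessian averaging \cite{RM,BBN,NDM} estimate $H$ itself. About $K\log n$ bounded samples suffice, and each takes $n$ products to read, for a total of $\Ot(nK)$.
\item Stochastic and incremental quasi-Newton methods \cite{BHNS,IQN} and leverage score sampling \cite{CLMMPS} rely on positive semidefinite samples.
\end{enumerate}
When $m$, $n$ and $K$ are comparable and $\kappa$ is large, every applicable bound is of order $n^2$ or worse.

Our main contribution is to reduce this cost to $\Ot(n)$. Proposition 6 in Section IV.B fits a damped preconditioner with $\Ot(m+n)$ products, whatever the noise level, after which each linear system costs $\Ot(m+\sqrt{mK})$. Proposition 7 deduces that SGD reaches Newton's rate at an additive cost of $\Ot(n+K)$. Two lower bounds complete the picture in Table I. Proposition 8 shows that the product $nK$ in item 3) is unavoidable for any method that outputs a matrix approximating $H$. Thus, with indefinite samples, using $H^{-1}$ is quadratically cheaper than knowing it. Our preconditioner escapes this bound because applying it involves further products. Proposition 9 shows that all three terms of our upper bound are necessary.

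\begin{table}[h]
\caption{Products with individual samples needed to solve $Hx=b$, up to logarithms.}
\begin{center}
\begin{tabular}{|c|c|}
\hline
Method & Products\\
\hline
Accelerated variance reduction \cite{AZ} & $m+m^{3/4}\sqrt\kappa$\\
Conjugate gradients & $mn$\\
Subsampled Hessian, for bounded samples & $m+nK$\\
Proposition 6 & $n+m+\sqrt{mK}$\\
Lower bound for $2\le K\le mn^{1/10}$, Proposition 9 & $n+m+\sqrt{mK}$\\
\hline
\end{tabular}
\end{center}
\end{table}

Several tools are borrowed. Damping by the noise, multiplicative updates of a factor of $P=Q^TQ$, and two-sided fitting come from \cite{Li18,Li24}. Recursive preconditioning is from Laplacian solvers \cite{ST}; see \cite{DS} for chains of regularized matrices and \cite{CCLPT} for Gaussian sampling. Shrinking a large regularizer geometrically is as in \cite{KLMMS}. Our subsampling walk is a version of the cube method \cite{DT} and of the walk in \cite{LM}. The lower bounds adapt the deformed Wigner technique of \cite{SER,Sim}. To our knowledge, treating the sample index as the second side of the fit, and splitting the noise into a fitted part and a cancelled part, are new.

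We write $\pm X\preceq A$ for $-A\preceq X\preceq A$, $\|\cdot\|$ for the spectral norm, $\|x\|_A^2=x^TAx$, and $\one$ for the all-ones vector. The ratio of the extreme eigenvalues of $PH$ is $\cond(PH)$. For matrices $D_1,\ldots,D_p$ and $u\in\mathbb{R}^p$, we put $D(u)=\sum_iu_iD_i$. The symbols $\Ot$ and $\widetilde\Omega$ hide fixed powers of $\log(2mn\kappa/\delta)$, where $\delta$ is the failure probability. All other implied constants are absolute.

\section{Preconditioner Fitting from Indefinite Samples: an Overview}

\subsection{The Problem Setups}

An instance consists of symmetric matrices $H_1,\ldots,H_m\in\mathbb{R}^{n\times n}$, scaled so that
\begin{equation}\label{setup}
H=\frac1m\sum_{i=1}^mH_i\succeq I,\qquad \|H_i\|\le\kappa .
\end{equation}
The algorithm knows $m$, $n$ and $\kappa$. A \emph{query} $(i,v)$ returns $H_iv$. Queries may be adaptive and may revisit a sample. For quadratic losses, a query is the difference of two sample gradients. Arithmetic is exact and only queries are counted. The remaining work in our algorithm is an expected polynomial number of dense linear algebra operations. A vector $x$ solves $Hx=b$ to \emph{accuracy} $\varepsilon$ if $\|x-H^{-1}b\|_H\le\varepsilon\|H^{-1}b\|_H$.

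We define $K$ by (\ref{K}) with $z$ uniform on $\{1,\ldots,m\}$, and put
\begin{equation}\label{N}
N=\frac1{m^2}\sum_{i=1}^mH_iH^{-1}H_i\preceq\frac KmH .
\end{equation}
Thus $mN$ is the second moment of $h=H_zv$ when $v\sim\mathcal{N}(0,H^{-1})$.

\subsection{The Statistical Condition Number and Criterion (\ref{crit})}

If $E_z[H_zPH_z]\preceq RH$, the usual analysis of (\ref{sgd}) allows a step of order $1/R$ and halves the error in $\Oh(R/\lambda_{\min}(PH))$ steps. The number $K$ is the best value of this ratio. It is also essentially the square of the minimax value of the PSGD criterion.

\emph{Proposition 1: }The minimum of $R/\lambda_{\min}(PH)$ over all such pairs $(P,R)$ is $K$. Moreover,
\[
\sqrt K\le\inf_{P\succ0}\max_{v\ne0}\frac{E_z[c(P;v,H_zv)]}{v^THv}\le2\sqrt K .
\]

\emph{Proof: }Since $P\succeq\lambda_{\min}(PH)H^{-1}$, we have $K\le R/\lambda_{\min}(PH)$, and the pair $(H^{-1},K)$ gives equality. If the inner maximum is $a$, then $R=a$ is admissible and $\lambda_{\min}(PH)\ge1/a$, so $K\le a^2$. The choice $P=H^{-1}/\sqrt K$ gives $a\le2\sqrt K$. \hfill$\square$

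\subsection{Three Obstacles}

First, isotropic probes do not remove ill-conditioning. For $H_z=aa^T$ with $a\sim\mathcal{N}(0,H)$, we have $K=n+2$ and $E[H_z^2]=\tr(H)H+2H^2$. The PSGD target then has $\cond(PH)\ge\sqrt{\cond(H)/3}$. We want probes with covariance near $H^{-1}$, so that the damping is controlled by (\ref{N}). Drawing one such probe costs as much as a linear solve. We can afford about $1+n/m$ of them, so each must be shared among all samples.

Second, the answers to a shared probe may be highly correlated. If every $H_i$ is $H+D$ or $H-D$, the $m$ answers span only two dimensions, and a few probes cannot reveal $N$. But in this example the noise disappears from a subsample that gives equal weight to the two kinds of samples. Section III.B shows that this is the general situation: outside a small subspace of sample weights, a few probes suffice. Section III.C draws subsamples that make no error inside that subspace.

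Third, the solves must themselves cost only $\Ot(m)$. We use a chain of subsamples, each about $s$ times smaller than the last and damped $s^{3/2}$ times more. Passing between neighbors takes $\Oh(s^{3/4})$ iterations, so the costs decay geometrically. Building a chain requires probes, and drawing probes requires a chain. We break this circle by starting from a trivial, heavily damped chain and refitting it repeatedly.

\subsection{Parameters and Standard Tools}

Fix $0<\delta<1/2$ and a sufficiently large absolute constant $C_0$, and let
\begin{equation}\label{par}
\ell=\lceil C_0\log(2mn\kappa/\delta)\rceil,\qquad s=\ell^{12},\qquad\gamma=s^2\ell^4,\qquad\nu_j=s^{3j/2}.
\end{equation}
An event holds \emph{with high probability} (whp) if, given the past, it fails with probability at most $(mn\ell)^{\Oh(1)}e^{-\ell}$. The algorithm relies on $\Oh(\ell^3)$ such events, so all of them hold with probability at least $1-\delta$. It aborts if one of the dimension bounds below is violated.

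We use two inequalities of Tropp \cite{Tropp12,Tropp11}. If $X$ is a centered Gaussian $a\times b$ matrix with $\|E[XX^T]\|\le V$ and $\|E[X^TX]\|\le V$, then
\begin{equation}\label{gauss}
\Pr(\|X\|^2\ge x)\le(a+b)e^{-x/(2V)} .
\end{equation}
If $M$ is a sum of symmetric $a\times a$ martingale differences of norm at most $R$, and the sum of their conditional second moments has norm at most $V$, then
\begin{equation}\label{freedman}
\Pr(\|M\|\ge x)\le2a\exp\left(-\frac{x^2/2}{V+Rx/3}\right).
\end{equation}

For symmetric $D_1,\ldots,D_p$, an orthonormal basis $u_1,\ldots,u_p$ of $\mathbb{R}^p$, and $X\succeq0$, expanding the left side gives
\begin{equation}\label{basis}
\sum_rD(u_r)XD(u_r)=\sum_iD_iXD_i,\qquad\text{hence}\qquad D(u)XD(u)\preceq\|u\|^2\sum_iD_iXD_i\quad\text{for all }u .
\end{equation}

Lastly, for $a>0$ and $\rho\ge1$ there is a polynomial $\phi$ of degree $\Oh(\sqrt\rho)$ with
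\begin{equation}\label{poly}
1/2\le x\,\phi(x)^2\le2\qquad\text{for }a/\rho\le x\le a .
\end{equation}
Indeed, by Jackson's theorem \cite{Rivlin}, an $L$-Lipschitz function on $[-1,1]$ is uniformly within $1/4$ of a polynomial of degree $\Oh(L)$. Apply this to $\sqrt\rho\,y$ clipped to $[-1,1]$, let $\psi$ be the odd part of the approximant, and define $\phi$ by $\sqrt x\,\phi(x)=\psi(\sqrt{x/a})$.

\section{The Three Basic Building Blocks}

\subsection{Chains of Damped Subsamples}

If $m\le s$, we can read $H$ with $sn$ queries, so let $m>s$. Put $m_0=m$ and $m_{j+1}=\lfloor5m_j/s\rfloor$, and let $J$ be the first index with $m_J\le s$. For $j<J$ we have $(s/5)^j\le m$. Consequently, $s^j\le m^2$ for $j<J$, and $J\le\ell/8$.

\emph{Chain}: A chain consists of a stored damping matrix $Z\succ0$, weight vectors $w^0=\one/m,w^1,\ldots,w^J\in\mathbb{R}^m$, and a stored copy of $H(w^J)$, such that $w^j$ has at most $m_j$ nonzero entries and
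\begin{equation}\label{chain}
\pm\left(H(w^j)-H\right)\preceq\tfrac12(H+\nu_jZ),\qquad0\le j\le J .
\end{equation}
The trivial chain has $Z=\kappa I$ and $w^1=\cdots=w^J=0$.

\emph{Proposition 2: }Given a chain, an index $j$, and a stored matrix $\Lambda\succeq\nu_jZ$, there is a matrix $Q$ with
\[
(H+\Lambda)^{-1}\preceq Q^TQ\preceq12(H+\Lambda)^{-1}
\]
such that a product with $Q$ or $Q^T$ can be computed with at most $sm_j$ queries.

\emph{Proof: }For $j\le l\le J$, let $\Lambda_l=\Lambda+(\nu_l-\nu_j)Z\succeq\nu_lZ$, $A_l=H+\Lambda_l$, and $\tilde A_l=H(w^l)+\Lambda_l$. By (\ref{chain}), $A_l/2\preceq\tilde A_l\preceq3A_l/2$. Also $A_l\preceq A_{l+1}\preceq s^{3/2}A_l$. Therefore,
\[
\tfrac13s^{-3/2}\tilde A_{l+1}\preceq\tilde A_l\preceq3\tilde A_{l+1}.
\]
We construct $Q_l$ with $I/2\preceq Q_l\tilde A_lQ_l^T\preceq2I$ by downward induction. The matrix $Q_J=\tilde A_J^{-1/2}$ needs no queries. Given $Q_{l+1}$, the spectrum of $Q_{l+1}\tilde A_lQ_{l+1}^T$ lies in $[s^{-3/2}/6,6]$. With the polynomial (\ref{poly}) for this interval, of degree $d=\Oh(s^{3/4})$, the multiplicative update
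\begin{equation}\label{mult}
Q_l=\phi\left(Q_{l+1}\tilde A_lQ_{l+1}^T\right)Q_{l+1}
\end{equation}
has the required property.

Let $q_l$ be the cost of applying $Q_l$ or $Q_l^T$. Then $q_l\le dm_l+(2d+1)q_{l+1}$ and $q_J=0$. As $s$ is large, $(2d+1)m_{l+1}\le m_l/2$, so $q_l\le2dm_l\le sm_l$ by induction. Finally, $I/3\preceq Q_jA_jQ_j^T\preceq4I$, and we take $Q=\sqrt3\,Q_j$. \hfill$\square$

In particular, for $\xi\sim\mathcal{N}(0,I)$, the probe $Q^T\xi$ is exactly Gaussian, with covariance comparable to $(H+\Lambda)^{-1}$.

\subsection{Two-Sided Fitting of the Noise}

The answers of $p$ samples to a shared Gaussian probe form a Gaussian $n\times p$ matrix $Y$ with an arbitrary covariance structure. We update a factor on each side of $Y$ in turn, as one does for a Kronecker product preconditioner. The left factor is a covariance estimate and the right factor is a projector. The following consequence of (\ref{gauss}) and (\ref{freedman}) is proved in the Appendix. Let $X$ be a centered Gaussian $a\times b$ matrix with $E[XX^T]\preceq I$ and $E[X^TX]\preceq gI$. Then $t=\lceil\ell^3(1+g)\rceil$ independent copies satisfy
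\begin{equation}\label{cov}
\Pr\left(\Big\|\frac1t\sum_{r=1}^tX_rX_r^T-E[XX^T]\Big\|>\frac14\right)\le(t+2)(a+b)e^{-\ell}.
\end{equation}

\emph{Proposition 3: }Let $Y$ be a centered Gaussian $n\times p$ matrix with $p\le m$ and $E[YY^T]\preceq e^\ell I$, and let $k\ge s^{-3}$ be real. From $\Oh(\ell^5(1+n/k))$ independent copies of $Y$, one can compute an orthogonal projector $\Pi$ on $\mathbb{R}^p$ and a matrix $F\succ0$ such that, whp, ${\rm rank}(\Pi)\le k$ and
\begin{equation}\label{twosided}
E[Y(I-\Pi)Y^T]\preceq F\preceq2E[YY^T]+e^{-\ell}I .
\end{equation}
The expectations are over a fresh copy of $Y$.

\emph{Proof: }Start from $F=e^\ell I$ and $\Pi=0$, and put $\tau=3\ell n/k$. We perform $3\ell$ rounds, each of which preserves the first inequality in (\ref{twosided}). In a round, let $X=F^{-1/2}Y(I-\Pi)$ and $\Gamma=E[X^TX]$. Then $E[XX^T]\preceq I$, so $\tr(\Gamma)\le n$.

First, we update the sample side. Let $\hat\Gamma$ be the average of $X^TX$ over $2\ell^3$ fresh copies. The matrix $(\Gamma+I)^{-1/2}X^T$ meets the hypotheses of (\ref{cov}) with $g=1$. Hence, whp, $\pm(\hat\Gamma-\Gamma)\preceq(\Gamma+I)/4$, that is,
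\[
\hat\Gamma\preceq(5\Gamma+I)/4,\qquad\Gamma\preceq(4\hat\Gamma+I)/3 .
\]
At most $n/\tau=k/(3\ell)$ eigenvalues of $\Gamma$ exceed $\tau$. By the first inequality, at most that many eigenvalues of $\hat\Gamma$ exceed $(5\tau+1)/4$. Add their eigenvectors to the range of $\Pi$, and call the new projector $\Pi'$. The second inequality gives $(I-\Pi')\Gamma(I-\Pi')\preceq(2\tau+1)I$.

Second, we update the parameter side. The matrix $X(I-\Pi')=F^{-1/2}Y(I-\Pi')$ meets the hypotheses of (\ref{cov}) with $g=2\tau+1$. Let $\hat S$ be the average of $Y(I-\Pi')Y^T$ over $\lceil\ell^3(2\tau+2)\rceil$ fresh copies. Whp, $\pm(\hat S-E[Y(I-\Pi')Y^T])\preceq F/4$. Thus $F'=\hat S+F/4$ satisfies
\[
E[Y(I-\Pi')Y^T]\preceq F'\preceq E[YY^T]+F/2 .
\]
The round ends by replacing $(\Pi,F)$ with $(\Pi',F')$.

After $3\ell$ rounds, the rank is at most $k$ and $F\preceq2E[YY^T]+2^{-3\ell}e^\ell I$. This gives (\ref{twosided}), since $2^3>e^2$. Each round uses $\Oh(\ell^3(1+\tau))$ copies. \hfill$\square$

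\subsection{Balanced Subsampling}

\emph{Proposition 4: }Let $p\ge s$, and let $U\subset\mathbb{R}^p$ be a subspace of dimension at most $2p/s$. Knowing only $U$, one can draw $x\in[0,s]^p$ with at most $5p/s$ nonzero entries and $x-\one\perp U$, such that any fixed symmetric $n\times n$ matrices $D_1,\ldots,D_p$ satisfy, whp,
\begin{equation}\label{walk}
\|D(x-\one)\|\le s\ell\,\Big\|\sum_iD_i^2\Big\|^{1/2}.
\end{equation}

\emph{Proof: }Start from $x=\one$. Call a coordinate frozen if it equals $0$ or $s$. Let $\mathcal{V}$ be the space of vectors that vanish on the frozen coordinates and are orthogonal to $U$ and to $\one$. While $\dim\mathcal{V}\ge p/s$, do the following. Pick $u$ uniformly from an orthonormal basis of $\mathcal{V}$. Let $a,b\in(0,1]$ be maximal subject to $x+au$ and $x-bu$ lying in $[0,s]^p$. Move to $x+au$ with probability $b/(a+b)$, and to $x-bu$ otherwise. Given $u$, the signed step length has mean $0$ and variance $ab\le1$.

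At termination, fewer than $p/s+2p/s+1\le4p/s$ coordinates are unfrozen. Since $\sum_ix_i=p$, at most $p/s$ coordinates equal $s$. This proves the support bound.

Consider $\|x\|^2$ plus twice the number of frozen coordinates, a quantity that never exceeds $sp+2p\le2sp$. It gains at least $1$ per step in conditional expectation. Indeed, $\|x\|^2$ gains $ab$, and if $\min(a,b)<1$, the shorter move has probability at least $1/2$ and freezes a coordinate. So the expected number of steps is at most $2sp$. We restart the walk whenever it fails to finish within $4sp$ steps. Each attempt succeeds with probability at least $1/2$.

Within one attempt, $D(x-\one)$ is a martingale. Put $\sigma^2=\|\sum_iD_i^2\|$. By (\ref{basis}), each increment has norm at most $\sigma$ and conditional second moment at most $(\sigma^2/\dim\mathcal{V})I\preceq(s\sigma^2/p)I$. We apply (\ref{freedman}) with $R=\sigma$ and $V=4s^2\sigma^2$. It shows that (\ref{walk}) fails with probability at most $2ne^{-\ell^2/9}$. Conditioning on the success of the attempt at most doubles this probability. \hfill$\square$

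\section{Preconditioner Fitting at Additive Cost}

\subsection{Refitting a Chain}

Given an old chain with damping $Z$, we build new weights $w^0=\one/m,w^1,\ldots,w^J$ and matrices $Z_1,\ldots,Z_J\succ0$. The old weights are used only inside Proposition 2. Define
\begin{equation}\label{Aj}
\Lambda_j=\nu_jZ+\sum_{l=1}^jZ_l,\qquad A_j=H+\Lambda_j ,
\end{equation}
so that $A_0\preceq A_1\preceq\cdots$. For $j=0,\ldots,J-1$, take a set $\mathcal{S}_j$ of exactly $m_j$ indices containing the support of $w^j$. Put $G_i=w_i^jH_i$ for $i\in\mathcal{S}_j$, and perform three steps.
\begin{enumerate}
\item Obtain $Q$ from Proposition 2 with the old chain, the index $j$, and $\Lambda=\Lambda_j$. Let $Y$ have columns $G_iQ^T\xi$, $i\in\mathcal{S}_j$, with a common $\xi\sim\mathcal{N}(0,I)$.
\item Obtain $\Pi$ and $F$ from Proposition 3 with $k=m_j/s^3$. Set $Z_{j+1}=\gamma F$.
\item Call $i$ \emph{heavy} if $\Pi_{ii}>s^{-2}$, and \emph{light} otherwise. Let $U$ be spanned by the range of $\Pi$ and the coordinate vectors of the heavy indices. Draw $x$ from Proposition 4, and set $w_i^{j+1}=x_iw_i^j$ on $\mathcal{S}_j$ and $w_i^{j+1}=0$ elsewhere.
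\end{enumerate}
At the end, read $H(w^J)$ with at most $sn$ queries, and set
\begin{equation}\label{Znew}
Z'=\frac14\Big(Z+\sum_{l=1}^JZ_l/\nu_l\Big).
\end{equation}

The weights can grow by a factor $s$ per level, so the obvious bound on the growth of the noise is $s^2$. The chain can tolerate only $s^{3/2}$. The main point of the next proof is that the damping added at one level suppresses the large individual terms at the next, because the samples are symmetric.

\emph{Proposition 5: }The refit makes $\Oh(\ell^6s^4(m+n))$ queries. Whp, its output is a chain, and
\begin{equation}\label{contract}
Z'\preceq\tfrac12(Z+H+sN).
\end{equation}

\emph{Proof: }For the analysis only, put
\[
B=Z+H+sN,\qquad T_j=\sum_i(w_i^j)^2H_iA_j^{-1}H_i,\qquad t_j=\frac{\nu_{j+1}}{25\gamma\ell}=\frac{\nu_j}{25\sqrt s\,\ell^5}.
\]

First, we check that the steps are well defined. For $j<J$ we have $0\le w_i^j\le s^j/m\le m$ and $A_j\succeq I$. Thus $E[YY^T]\preceq12T_j\preceq12m^3\kappa^2I\preceq e^\ell I$, as Proposition 3 requires. Since $\tr(\Pi)\le m_j/s^3$, at most $m_j/s$ indices are heavy, and $\dim U\le2m_j/s$, as Proposition 4 requires. One copy of $Y$ costs at most $(s+1)m_j$ queries, and level $j$ uses $\Oh(\ell^5(1+s^3n/m_j))$ copies. Summing over the $J\le\ell$ levels gives the query bound.

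Second, we verify (\ref{chain}). At level $j$, split each sample as
\[
G_i=G_i^\parallel+G_i^\perp,\qquad G_i^\parallel=\sum_r\Pi_{ir}G_r .
\]
The columns of $Y(I-\Pi)$ are $G_i^\perp Q^T\xi$, and $Q^TQ\succeq A_j^{-1}$. So (\ref{twosided}) gives
\begin{equation}\label{perp}
\sum_iG_i^\perp A_j^{-1}G_i^\perp\preceq F\preceq A_{j+1}/\gamma .
\end{equation}
Because $\Pi(x-\one)=0$, the unfitted parts $G_i^\parallel$ cancel exactly:
\[
H(w^{j+1})-H(w^j)=\sum_i(x_i-1)G_i^\perp .
\]
The matrices $A_{j+1}^{-1/2}G_i^\perp A_{j+1}^{-1/2}$ are fixed before $x$ is drawn. By (\ref{perp}) and $A_{j+1}^{-1}\preceq A_j^{-1}$, their squares sum to at most $I/\gamma$. As $s\ell/\sqrt\gamma=1/\ell$, (\ref{walk}) yields $\pm(H(w^{j+1})-H(w^j))\preceq A_{j+1}/\ell$. We sum over the levels and use $J\le\ell/8$ and $\Lambda_j\preceq4\nu_jZ'$ to obtain
\[
\pm\left(H(w^j)-H\right)\preceq\tfrac18A_j\preceq\tfrac12(H+\nu_jZ').
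\]

Third, we prove by induction that
\begin{equation}\label{ind}
T_j\preceq t_jB .
\end{equation}
For $j=0$ we have $T_0\preceq N\preceq B/s$, and $1/s\le t_0$ because $\sqrt s=\ell^6$. Suppose that (\ref{ind}) holds up to an index $j<J$. For $l\le j$, the upper bound in (\ref{twosided}) and $B\succeq I$ give
\begin{equation}\label{Zl}
Z_{l+1}\preceq\gamma(24t_l+e^{-\ell})B\preceq\nu_{l+1}B/\ell .
\end{equation}
With (\ref{Aj}), this shows that $A_j\preceq2\nu_jB$.

We must bound $T_{j+1}=\sum_ix_i^2G_iA_{j+1}^{-1}G_i$. Heavy indices have $x_i=1$, so together they contribute at most $T_j$. Let $i$ be light. The $i$-th column of $\Pi$ has squared norm $\Pi_{ii}\le s^{-2}$, so (\ref{basis}) gives
\begin{equation}\label{spike1}
G_i^\parallel A_{j+1}^{-1}G_i^\parallel\preceq s^{-2}T_j\preceq s^{-2}t_jB .
\end{equation}
A single term of (\ref{perp}) gives $\|A_{j+1}^{-1/2}G_i^\perp A_j^{-1/2}\|^2\le1/\gamma$. The transpose has the same norm, and $G_i^\perp$ is symmetric. We may therefore exchange the roles of the two levels:
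\begin{equation}\label{spike2}
G_i^\perp A_{j+1}^{-1}G_i^\perp\preceq A_j/\gamma\preceq2\nu_jB/\gamma=50\,\ell s^{-3/2}t_jB .
\end{equation}
Put $D_i=B^{-1/2}G_iA_{j+1}^{-1}G_iB^{-1/2}$ for light $i$, and $D_i=0$ for heavy $i$. These matrices are positive semidefinite, are fixed before $x$ is drawn, and sum to at most $t_jI$. By (\ref{spike1}) and (\ref{spike2}),
\[
\|D_i\|\le(2s^{-2}+100\,\ell s^{-3/2})t_j\le\ell^2s^{-3/2}t_j,\qquad\text{so}\qquad\Big\|\sum_iD_i^2\Big\|^{1/2}\le\ell s^{-3/4}t_j .
\]
A second use of (\ref{walk}) gives $\|D(x)\|\le(1+\ell^2s^{1/4})t_j$. Since $x_i^2\le sx_i$ and $s^{1/4}=\ell^3$,
\[
T_{j+1}\preceq(1+s+\ell^2s^{5/4})\,t_jB\preceq s^{3/2}t_jB=t_{j+1}B .
\]
This completes the induction.

Lastly, (\ref{Znew}) and (\ref{Zl}) give $Z'\preceq(Z+JB/\ell)/4\preceq B/2$. \hfill$\square$

\subsection{The Main Result}

\emph{Proposition 6: }Let $H_1,\ldots,H_m$ be any symmetric matrices satisfying (\ref{setup}). A randomized algorithm that does not know $K$ makes $\Ot(m+n)$ queries and returns a procedure that multiplies by a matrix $Q$, or by $Q^T$, with $\Ot(m)$ queries. With probability at least $1-\delta$, the preconditioner $P=Q^TQ$ satisfies
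\begin{equation}\label{main}
H/12\preceq P^{-1}\preceq3H+sN,\qquad\text{and so}\qquad\cond(PH)=\Ot(1+K/m).
\end{equation}
On this event, the following statements hold.
\begin{enumerate}
\item Every system $Hx=b$ can be solved to accuracy $\varepsilon$ with $\Ot(m+\sqrt{mK})\log(2/\varepsilon)$ further queries.
\item Given an upper bound $K$ on the statistical condition number, one can apply a fixed matrix $P'$ with $H^{-1}/2\preceq P'\preceq2H^{-1}$ at a cost of $\Ot(m+\sqrt{mK})$ queries per product.
\end{enumerate}

\emph{Proof: }If $m\le s$, read $H$ and take $Q=H^{-1/2}$. Otherwise, start from the trivial chain and refit it $r=\lceil\log_2\kappa\rceil\le\ell$ times. This takes $\Oh(\ell^7s^4(m+n))$ queries. By (\ref{contract}), the final damping satisfies
\[
Z\preceq2^{-r}\kappa I+H+sN\preceq2H+sN .
\]
Proposition 2 with $j=0$ and $\Lambda=Z$ gives a factor $Q$ of cost at most $sm$, with $(H+Z)/12\preceq P^{-1}\preceq H+Z$. This and (\ref{N}) prove (\ref{main}).

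Preconditioned conjugate gradients reach accuracy $\varepsilon$ in $\Oh(\sqrt{\cond(PH)}\log(2/\varepsilon))$ iterations of $\Oh(sm)$ queries each, which proves 1). For 2), the spectrum of $QHQ^T$ lies in $[(3+sK/m)^{-1},12]$. Take the polynomial (\ref{poly}) for this interval, and set $Q'=\phi(QHQ^T)Q$ and $P'=Q'^TQ'$. \hfill$\square$

For a general smooth finite sum, Proposition 6 applies at any point where the Hessian, or a regularized version of it, is positive definite. When $m\ge\max(n,K)$, a Newton step therefore takes only polylogarithmically many passes over the data.

\subsection{SGD at Newton's Rate}

Now let $f_z(\theta)=\frac12\theta^TH_z\theta-b_z^T\theta$, where $z$ has an arbitrary distribution. We may draw independent samples, and request gradients or products for any sample already drawn. Let $\theta_*$ minimize $f$, and put $\sigma^2=E_z\|\nabla f_z(\theta_*)\|_{H^{-1}}^2$.

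\emph{Proposition 7: }Assume (\ref{K}) and $H\succeq I$, and assume that $\|H_z\|\le\kappa$ and $\pm H_z\preceq KH$ almost surely. Suppose that $K$, $\kappa$, $\sigma^2$ and a bound $\varepsilon_0\ge\|\theta_0-\theta_*\|_H^2$ are known. With probability at least $1-\delta$, a fit using $\Ot(n+K)$ queries yields a preconditioner with the following property. For any $0<\varepsilon\le\varepsilon_0/2$, iteration (\ref{sgd}) with mini-batches reaches $E\|\theta_t-\theta_*\|_H^2\le\varepsilon$ using
\begin{equation}\label{rate}
\Ot(K)\log(\varepsilon_0/\varepsilon)+\Oh(\sigma^2/\varepsilon)
\end{equation}
further sample gradients and products.

\emph{Proof: }Draw $m=\lceil11K\log(8n/\delta)\rceil$ samples, with mean Hessian $\hat H$, and let $M_i=H^{-1/2}H_iH^{-1/2}$. Apply (\ref{freedman}) to $\sum_i(M_i-I)$ with $(R,V,x)=(2K,mK,m/2)$, and to $\sum_i(M_i^2-E[M_i^2])$ with $(R,V,x)=(K^2,mK^3,mK)$. With probability at least $1-\delta/2$,
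\[
H/2\preceq\hat H\preceq3H/2,\qquad\frac1m\sum_iH_iH^{-1}H_i\preceq2KH .
\]
The drawn instance then has statistical condition number at most $8K$. After rescaling by $2$, Proposition 6 with failure probability $\delta/2$ gives a matrix $P$ with $H^{-1}/3\preceq P\preceq4H^{-1}$, applied with $\Ot(K)$ queries.

Run (\ref{sgd}) with $\mu=1/4$ and fresh batches of size $b_t=\lceil40K+40\sigma^2/\varepsilon_t\rceil$, where $\varepsilon_t=0.95^t\varepsilon_0$. The eigenvalues of $\mu PH$ lie in $[1/12,1]$. With $e_t=\theta_t-\theta_*$, we have $\nabla f_z(\theta_t)=H_ze_t+\nabla f_z(\theta_*)$, and hence
\[
E\|e_{t+1}\|_H^2\le(11/12)^2E\|e_t\|_H^2+\frac{2K\,E\|e_t\|_H^2+2\sigma^2}{b_t}.
\]
By induction, $E\|e_t\|_H^2\le\varepsilon_t$. Summing the costs until $\varepsilon_t\le\varepsilon$ gives (\ref{rate}). \hfill$\square$

Apart from the logarithms in its first term, (\ref{rate}) is the bound that SGD has when it is given $H^{-1}$.

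\section{Lower Bounds}

\subsection{A Gaussian Family of Instances}

A GOE matrix is $(X+X^T)/\sqrt{2n}$, where the $n\times n$ matrix $X$ has independent standard normal entries. Let $W_1,\ldots,W_m$ be independent GOE matrices, let $S$ be an independent random symmetric matrix, and set
\begin{equation}\label{hard}
H_i=S-\sqrt m\,W_i,\qquad H=S-W,\qquad W=m^{-1/2}\sum_iW_i .
\end{equation}
Then $W$ is also GOE. We omit the deterministic rescaling that enforces $H\succeq I$. Two estimates are needed.

The first bounds the statistical condition number. An orthogonal change of basis in the sample index gives
\[
\frac1m\sum_iH_iH^{-1}H_i=H+\sum_{i=1}^{m-1}W_i'H^{-1}W_i' ,
\]
where the $W_i'$ are independent GOE matrices, independent of $H$. A standard Gaussian matrix $X$ with $n$ rows satisfies $E\|XM\|\le\sqrt n\|M\|+\|M\|_F$ for every fixed $M$ \cite{HMT}. For $H\succ0$, take $M=I_{m-1}\otimes H^{-1/2}$ and apply this to the two Gaussian halves of the block row $[W_1',\ldots,W_{m-1}']$. The result is
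\[
E\Big\|\sum_iW_i'H^{-1}W_i'\Big\|^{1/2}\le\sqrt{2\|H^{-1}\|}+\sqrt{2m\,\tr(H^{-1})/n},
\]
conditionally on $H$. By Markov's inequality, with conditional probability at least $0.95$, the statistical condition number is at most
\begin{equation}\label{Khard}
1+\Oh\left(\|H^{-1}\|\left(\|H^{-1}\|+m\,\tr(H^{-1})/n\right)\right).
\end{equation}
Since $E\|W_i\|^2=\Oh(1)$, we also have $\max_i\|H_i\|\le\|S\|+\Oh(m)$ with probability at least $0.95$.

The second estimate bounds the information in the answers, following \cite{SER}. We may assume that each query vector $v_t$ is zero or is a unit vector orthogonal to the earlier queries to the same sample. Let $\Theta$ project onto the orthogonal complement of those earlier queries. By symmetry, the part of the answer in the kernel of $\Theta$ is already known. By rotation invariance, given $S$ and the past, the remaining part has law $\mathcal{N}(\Theta Sv_t,(m/n)(\Theta+v_tv_t^T))$. Let $\mathcal{I}_t$ be the mutual information between $S$ and the transcript after $t$ queries, the random seed included. For any fixed symmetric $S_0$, it is at most the mean Kullback-Leibler divergence from the law of the transcript under $S=S_0$. The chain rule gives
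\begin{equation}\label{info}
\mathcal{I}_t\le\frac n{2m}\sum_{r=1}^tE\|(S-S_0)v_r\|^2 .
\end{equation}

\subsection{The Cost of an Explicit Preconditioner}

\emph{Proposition 8: }There is an absolute constant $C$ with the following property. Let $n$ be even and sufficiently large, and let $1\le\chi\le\sqrt m$. Suppose that, on every instance with $K\le Cm$ and $\kappa=(mn)^3$, an algorithm outputs the entries of a matrix $P\succ0$ such that $\cond(PH)\le\chi$ with probability at least $2/3$. Then it makes $\Omega(mn/\chi^2)$ queries in the worst case.

\emph{Proof: }By a volume argument, there are at least $2^{n^2/4}$ matrices $X$ of size $(n/2)\times(n/2)$ with $\|X\|\le1$ and pairwise distances at least $1/2$. Let $\Pi_X$ project onto the graph $\{(y,Xy)\}$. For a unit $y$, the vector $(y,Xy)$ has norm at most $\sqrt2$, and its distance from the graph of $X'$ is at least $\|(X-X')y\|/\sqrt2$. So these projectors are pairwise at least $1/4$ apart. Draw $\Pi$ uniformly among them, and use (\ref{hard}) with $S=3I+400\chi\Pi$.

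With probability $1-o(1)$ we have $\|W\|\le2.5$, and thus
\[
0.5I+400\chi\Pi\preceq H\preceq5.5I+400\chi\Pi .
\]
By (\ref{Khard}), the instance belongs to the stated class with probability at least $0.85$. The algorithm therefore succeeds with probability more than $1/2$.

On success, a multiple $A$ of $P^{-1}$ satisfies $H\preceq A\preceq\chi H$. Testing on the kernel of $\Pi$ shows that the lowest $n/2$ eigenvalues of $A$ are at most $5.5\chi$. Let $\hat\Pi$ project onto the other $n/2$ eigenvectors. Every unit $y$ in its kernel has $400\chi\|\Pi y\|^2\le y^TAy\le5.5\chi$. The two projectors have equal rank, so $\|\Pi-\hat\Pi\|=\|\Pi(I-\hat\Pi)\|<1/8$. Thus $P$ identifies $\Pi$.

If the algorithm makes $q$ queries, Fano's inequality now gives $\mathcal{I}_q=\Omega(n^2)$. On the other hand, (\ref{info}) with $S_0=3I$ gives $\mathcal{I}_q\le(400\chi)^2nq/(2m)$. \hfill$\square$

For $m=n$, an explicit constant factor preconditioner thus costs $\Omega(n^2)$ queries. On the same class, Proposition 6 fits and applies an implicit one with $\Ot(n)$.

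\subsection{The Cost of Solving}

\emph{Proposition 9: }Let $n$ be sufficiently large and $2\le K\le mn^{1/10}$. Suppose that an algorithm solves $Hx=b$ to accuracy $(mn)^{-3}$ with probability at least $2/3$, for every $b$ and every instance with statistical condition number at most $K$ and $\kappa=(mn)^3$. Then its worst-case number of queries is $q=\widetilde\Omega(n+m+\sqrt{mK})$.

\emph{Proof: }Solving positive definite systems of condition number $\Oh(n^2)$ to accuracy $n^{-3}$ takes $\widetilde\Omega(n)$ matrix-vector products \cite{BHSW}. Identical samples have statistical condition number $1$, so $q=\widetilde\Omega(n)$. A solver also distinguishes the instance with all $H_i=I$ from the one with a single hidden $H_i=2I$, so $q=\Omega(m)$. These two bounds suffice if $K=\Oh(m)$, if $m<\sqrt n$, or if $\log m>n^{1/20}$. We may therefore assume that
\[
\sqrt n\le m\le\exp(n^{1/20}),\qquad\eta=\sqrt{C_1m/K}\in[n^{-1/20},1/20],
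\]
for a large absolute constant $C_1$. It remains to prove that $q+m=\Omega(m/\eta)$.

First, we define the instance. Put $\lambda=1+\eta$, $\Delta=\lambda+1/\lambda-2=\eta^2/\lambda$, and $\zeta=2+4\Delta/3$. Use (\ref{hard}) with $S=\zeta I-\lambda uu^T$, where $u$ is uniform on the unit sphere. In this range of $\eta$, the local semicircle law and the outlier estimates in \cite{KY} give, with probability $1-o(1)$,
\[
\|W\|\le2+n^{-1/3},\qquad|\lambda_{\max}(W+\lambda uu^T)-2-\Delta|\le n^{-1/3},\qquad\tr\left((\zeta I-W)^{-1}\right)\le2n .
\]
Hence $\lambda_{\min}(H)=(1/3+o(1))\Delta$. By interlacing, the second smallest eigenvalue of $H$ is at least $3\lambda_{\min}(H)$, and $\tr(H^{-1})\le3n$. The lowest unit eigenvector $y$ satisfies
\begin{equation}\label{overlap}
\lambda(u^Ty)^2\ge\lambda_{\max}(W+\lambda uu^T)-\|W\|\ge\Delta/2 .
\end{equation}
As $m\ge\eta^{-2}$, the bound (\ref{Khard}) is $\Oh(m/\eta^2)$, which is at most $K$ when $C_1$ is large. So with probability at least $0.85$, these properties hold and the instance belongs to the stated class.

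Second, we use the solver to estimate $u$ by inverse iteration. Start from a random vector, whose angle $\varphi$ to the line of $y$ has $\tan\varphi\le n$ with probability $1-o(1)$. Call the solver on the current vector $b$, and spend $m$ queries to test whether $\|Hx-b\|\le n^{-2}\|b\|$. If so, replace $b$ with $x$. Since $\cond(H)=\Oh(n^{1/10})$, each call passes with probability at least $2/3$. An accepted call is an exact solve for a slightly perturbed $b$, so the new tangent is at most $\frac12\tan\varphi+2n^{-2}$. With probability $1-o(1)$, $\Oh(\log n)$ calls reduce the angle below $1/n$. By (\ref{overlap}), we obtain a unit vector $\hat y$ with
\begin{equation}\label{found}
E(u^T\hat y)^2=\Omega(\eta^2)\qquad\text{after}\qquad\Oh((q+m)\log n)\text{ queries}.
\end{equation}

Third, we show that the information about $u$ grows by a factor of only $1+\Oh(\eta)$ per half pass. Let $d_{i,t}$ be the dimension of the span of the queries made to sample $i$ by time $t$. Let $X_{i,t}$ be $n/2$ times the squared length of the projection of $u$ onto that span. With $S_0=\zeta I$, (\ref{info}) reads
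\begin{equation}\label{info2}
\mathcal{I}_t\le\frac{\lambda^2}m\sum_iE[X_{i,t}] .
\end{equation}
Put $\alpha=\frac12\log(1/\eta)$ and $X_t^*=\max_i\left((1-\eta)X_{i,t}-\alpha d_{i,t}\right)$. Suppose for a moment that $u$ were independent of the transcript. Comparing $\sqrt n\,u$ with a standard Gaussian vector by Jensen's inequality, the conditional mean of $\exp((1-\eta)X_{i,t})$ would be at most $\eta^{-d_{i,t}/2}$. The mean of $\exp(X_t^*)$ would thus be at most $m$. Under the true law, the Donsker-Varadhan inequality therefore gives
\begin{equation}\label{dv}
E[X_t^*]\le\mathcal{I}_t+\log m .
\end{equation}
Let $p=\lfloor m/2\rfloor$. At least $m-p$ samples receive none of the queries $t-p+1,\ldots,t$. Since $\sum_id_{i,t}\le t$,
\[
(1-\eta)\sum_iX_{i,t}\le(m-p)X_{t-p}^*+pX_t^*+\alpha t .
\]
We combine this with (\ref{info2}), (\ref{dv}), $\mathcal{I}_{t-p}\le\mathcal{I}_t$, and $\lambda^2/(1-\eta)\le1+4\eta$ to get
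\[
\mathcal{I}_t\le(1+4\eta)\left(\frac{\mathcal{I}_{t-p}+\mathcal{I}_t}2+\log m+\frac{\alpha t}m\right).
\]
As $\eta\le1/20$, it follows that $\mathcal{I}_t\le(1+10\eta)\mathcal{I}_{t-p}+3(\log m+\alpha t/m)$. Take $r=\lfloor(\log n)/(100\eta)\rfloor$. Starting from $\mathcal{I}_0=0$, we find
\[
\mathcal{I}_{rp}\le3r(\log m+\alpha r)e^{10\eta r}=\Oh(n^{1/5}\log^3n).
\]

Lastly, let $\hat y$ be any unit vector computed from $rp$ queries. The argument for (\ref{dv}), applied to the line of $\hat y$ with $1/2$ in place of $1-\eta$, gives $(n/4)E(u^T\hat y)^2\le\mathcal{I}_{rp}+\frac12\log2$. Thus $E(u^T\hat y)^2=o(\eta^2)$. The procedure in (\ref{found}) must therefore use more than $rp=\Omega(m\eta^{-1}\log n)$ queries, which proves $q+m=\Omega(m/\eta)$. \hfill$\square$

\section{Conclusion}

We have shown that a positive definite system given as a mean of arbitrary symmetric samples can be solved with $\Ot(n+m+\sqrt{mK})$ products, and that this is optimal up to logarithms for $2\le K\le mn^{1/10}$. SGD can therefore be brought to Newton's rate at an additive cost, although estimating Newton's preconditioner has a multiplicative cost. This gives a precise sense in which damping by the noise, as advocated in \cite{Li18,Li24}, is more efficient than averaging the noise away.

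The results concern query complexity. Our algorithm is not the PSGD iteration itself, and its fitting cost carries an unoptimized factor $\ell^{55}$, so we make no claim of practical speed. It revisits samples and stores dense matrices. Indefinite mean Hessians, sparse forms of the damping, and the exact complexity for $K>mn^{1/10}$ are not settled here.

\section*{Appendix: Proof of the Covariance Bound (\ref{cov})}

We may assume that the right side of (\ref{cov}) is below $1$, so that $(a+b)(1+g)e^{-\ell}\le\ell^{-3}$. Put $R=2(1+g)\ell$. Let $M_r=X_rX_r^T$ if $\|X_r\|^2\le R$, and $M_r=0$ otherwise. By (\ref{gauss}), the probability that some copy is truncated is at most $t(a+b)e^{-\ell}$. Integrating the same tail bound gives
\[
\|E[M_r]-E[XX^T]\|\le2(1+g)(\ell+1)(a+b)e^{-\ell}\le1/8 .
\]
The matrices $M_r-E[M_r]$ are independent, with norms at most $R$ and second moments at most $E[M_r^2]\preceq RI$. Apply (\ref{freedman}) with $V=tR$ and $x=t/8$. The norm of their average exceeds $1/8$ with probability at most
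\[
2a\exp\left(-\frac t{134R}\right)\le2a\exp(-\ell^2/268)\le2ae^{-\ell}.
\]
Adding the two failure probabilities proves (\ref{cov}). \hfill$\square$

\end{document}
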